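# The Critical Horizon for Conditioning Diffusion Models with Malliavin Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can be conditioned by regressing against Bismut–Elworthy–Li (BEL) targets, which integrate the Jacobian of the sampler against a deterministic weight in time. We determine how much can be gained by choosing this weight well. If the weight extends beyond the fraction $(9+\sqrt{17})/32\approx 0.41$ of the remaining noise variance, the target has infinite variance for some smooth data distribution, already in dimension one and with the exact score. If it stops short of this fraction, the variance is bounded uniformly over all data distributions on $\mathbb R^n$. We find the corresponding threshold for every moment of order $p\ge2$, and the exact dimension-free growth rate of these moments of the Jacobian for bounded data. Finally, the worst-case variance of the best deterministic weight is of order $n^2/\log n$, even if the weight is matrix-valued and tuned to the data. The conditional score itself has second moment at most $n$. The sharp upper bounds rest on a new drift inequality for stochastic localisation.

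## 1 Introduction

Steering a diffusion $\mathrm dX_t=b_t(X_t)\,\mathrm dt+\mathrm dB_t$ towards an observation $Y=G(X_T)$ requires the conditional score $\nabla_x\log p(Y=y\mid X_s=x)$. Building on Bismut (1984) and Elworthy & Li (1994), Pidstrigach et al. (2025) learn it by regression against the *score process*

$$\mathcal S_s=(\alpha_T-\alpha_s)^{-1}\int_s^T\alpha_t'\,J_{t\mid s}^\top\,\mathrm dB_t. \tag{1}$$

Here $J_{t\mid s}=\nabla_{X_s}X_t$ is the Jacobian, and $\alpha$ is a matrix-valued function of time. One of their main applications is to add controls to a trained diffusion model.

**The Weight.** Every $\alpha$ gives the same conditional mean, so $\alpha$ should be chosen to reduce variance. Pidstrigach et al. study this choice for Brownian motion, where $J_{t\mid s}=\mathrm{Id}$. For nonlinear drifts there is a trade-off. Concentrating $\alpha'$ on a short window of length $\Delta$ costs a variance of about $n/\Delta$, while spreading it out exposes the target to the growth of the Jacobian. Howard et al. (2026) describe this growth near ridges of a potential and suggest shortened schedules as one remedy. We ask how short they must be.

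**Diffusion Models.** The drift of a diffusion model can have an arbitrarily large Lipschitz constant, so Grönwall's inequality gives no bound that is uniform in the data. However, the drift is strongly expanding only where the sampler is unlikely to go. The moments of the Jacobian depend on the balance between these two effects.

**Two Modes.** Suppose the data are $\pm R$ with equal probability, and the current noise variance is one. Once a fraction $t$ of this variance has been removed, the second moment of the Jacobian is at least

$$\exp\Big(\frac{R^2(\ell^2t-1)}{2(1-t)}\Big),\qquad \ell=\frac{\sqrt{17}-1}{2},$$

up to a factor polynomial in $R$. The exponent changes sign at $t=\ell^{-2}$. A general distribution can have modes at many scales, and its expanding directions can rotate. Our main result is that no such distribution has an earlier threshold.

**Outline and Contributions.**

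- In Section 2 we find, for each $p\ge2$, the critical horizon for the $p$-th moments of the Jacobian and of (1). No assumption is made on the data (Theorem 2.1).
- On the way we obtain the sharp dimension-free growth rate of the Jacobian's moments for data in a ball (Theorem 2.7).
- In Section 3 we show that the best deterministic $\alpha$ has worst-case variance of order $n^2/\log n$ (Theorem 3.1). We then draw the consequences for the choices of $\alpha$ proposed so far.

Related work is discussed in Appendix B.

## 2 Theoretical Background and Main Result

Let $\mu$ be any probability measure on $\mathbb R^n$, and let $q_\tau$ be the density of $\mu*\mathcal N(0,\tau\,\mathrm{Id})$. The diffusion model with data $\mu$ and exact score is

$$\mathrm dX_t=b_t(X_t)\,\mathrm dt+\mathrm dB_t,\qquad b_t=\nabla\log q_{T-t},\qquad X_0\sim q_T, \tag{2}$$

so that $X_T\sim\mu$. We call $\mu$ *smooth* if $\mu=\nu*\mathcal N(0,\varsigma\,\mathrm{Id})$ for some probability measure $\nu$ and some $\varsigma>0$. Then $b$ is smooth with linear growth on $[0,T]\times\mathbb R^n$, as Pidstrigach et al. (2025) assume.

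We consider (1) at a fixed time $s$. The process $X_{s+(T-s)t}/\sqrt{T-s}$ is again of the form (2) and has the same Jacobian. Its score process is $\sqrt{T-s}\,\mathcal S_s$. We therefore take $s=0$ and $T=1$, so that **$t$ is the fraction of the remaining noise variance that has been removed.** The Jacobian solves $\dot J_t=\nabla b_t(X_t)J_t$ with $J_0=\mathrm{Id}$.

A *weight* is a deterministic $w\in L^2([0,1];\mathbb R^{n\times n})$ with $\int_0^1w_t\,\mathrm dt=\mathrm{Id}$. It stands for $(\alpha_1-\alpha_0)^{-1}\alpha'$, and (1) becomes

$$\mathcal S^w=\int_0^1w_tJ_t^\top\,\mathrm dB_t .$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. For $p>1$, define $\ell=\ell_p>1$ and $\rho_p$ by

$$\ell(\ell+1)=2p,\qquad \rho_p=\ell^{-2}. \tag{3}$$

Thus $\rho_2=(9+\sqrt{17})/32$ and $\rho_3=1/4$, and $\rho_p\uparrow1$ as $p\downarrow1$.

**Theorem 2.1 (Critical horizon).**

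*(i) Let $p\ge2$ and $0<\rho<\rho_p$. There is $C=C(p,\rho)$ such that, for every $n$, every probability measure $\mu$ on $\mathbb R^n$ and every weight $w$ vanishing on $(\rho,1]$,*

$$\mathbb E\sup_{t\le\rho}\|J_t\|^p\le C^n,\qquad \mathbb E|\mathcal S^w|^p\le C^n\|w\|_{L^2}^p .$$

*(ii) Let $p>1$ and $\rho_p<\rho<1$, and let $v\in\mathbb R^n$ be a unit vector. There is a smooth $\mu$ such that $\mathbb E|J_tv|^p=\infty$ for all $t\in[\rho,1]$, and*

$$\mathbb E|\mathcal S^w|^p=\infty\quad\text{for every weight with}\quad\int_\rho^1|w_tv|^2\,\mathrm dt>0 .$$

In particular, a weight that has finite variance for all smooth data vanishes almost everywhere on $(\rho_2,1]$. The exponential dependence on $n$ in (i) is necessary (Remark 3.3).

*Remark 2.2 (Training loss).* By Bayes' rule, the conditional score at time $0$ is

$$u^*=\mathbb E[X_1-X_0-b_0(X_0)\mid X_0,Y].$$

Since $b_0(X_0)=\mathbb E[X_1-X_0\mid X_0]$ and $X_1-X_0$ is standard Gaussian, $\mathbb E|u^*|^2\le n$. Hence $\|\mathcal S^w-u^*\|_{L^2}\ge\|\mathcal S^w\|_{L^2}-\sqrt n$. Our lower bounds therefore apply to the regression loss at the true control, for every observation $Y$.

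*Remark 2.3 (Other schedules).* Variance-preserving samplers arise from (2) by a deterministic time change and rescaling, which multiplies $J$ by a deterministic scalar. In schedule-free terms, the threshold for $p=2$ is reached when the signal-to-noise ratio has grown by the factor $1/(1-\rho_2)=(23+\sqrt{17})/16\approx1.695$.

The next three subsections provide the ingredients for Theorem 2.1, which is proved in Section 2.4.

### 2.1 Stochastic Localisation and the Jacobian

Let $Z\sim\nu$, let $W$ be an independent Brownian motion, and put

$$\theta_r=rZ+W_r,\qquad x_r=\theta_r/r,\qquad r>0 .$$

The law of $Z$ given the path of $\theta$ up to time $r$ is

$$\nu_r(\mathrm dz)=e^{U_r-r|z-x_r|^2/2}\,\nu(\mathrm dz),\qquad U_r=-\log\int e^{-r|z-x_r|^2/2}\,\nu(\mathrm dz)\ge0 . \tag{4}$$

It has moments of all orders. We write $\nu_r(f)=\int f\,\mathrm d\nu_r$, denote the mean and covariance of $\nu_r$ by $\bar z_r$ and $\Sigma_r$, and put $\hat z=z-\bar z_r$.

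We use the standard equations of stochastic localisation (Eldan, 2013; Montanari, 2023). There is a Brownian motion $\tilde B$ in the filtration of $\theta$ such that, for $f$ of polynomial growth,

$$\begin{aligned}
\mathrm d\theta_r&=\bar z_r\,\mathrm dr+\mathrm d\tilde B_r, &\qquad \mathrm d\nu_r(f)&=\nu_r(f\hat z)\cdot\mathrm d\tilde B_r,\\
\mathrm d\bar z_r&=\Sigma_r\,\mathrm d\tilde B_r, & \mathrm d\Sigma_r&=-\Sigma_r^2\,\mathrm dr+\nu_r\big(\hat z\hat z^\top\,\hat z\cdot\mathrm d\tilde B_r\big).
\end{aligned} \tag{5}$$

The *flow* of $\nu$ is the solution of $\partial_rM_{r\mid r_0}=\Sigma_rM_{r\mid r_0}$ with $M_{r_0\mid r_0}=\mathrm{Id}$. Since $\Sigma_r\succeq0$, the length $|M_{r\mid r_0}v|$ is nondecreasing in $r$ for every $v$. For $\lambda>0$ and orthogonal $O$, the flow of the law of $\lambda OZ+c$ is distributed as $OM_{\lambda^2r\mid\lambda^2r_0}O^\top$, by Brownian scaling.

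If $\mu=\nu*\mathcal N(0,\varsigma\,\mathrm{Id})$ with $\varsigma\ge0$, then (2) is realised by $X_t=x_{r(t)}$, where $r(t)=1/(1-t+\varsigma)$. We have $\nabla b_t(X_t)=r^2\Sigma_r-r\,\mathrm{Id}$ at $r=r(t)$, and $\dot r=r^2$. Therefore

$$J_t=\frac{r(0)}{r(t)}\,M_{r(t)\mid r(0)} . \tag{6}$$

### 2.2 Two Modes and Their Mixtures

**Lemma 2.4.** *Let $\nu=\frac12(\delta_{-R}+\delta_R)$ on $\mathbb R$, let $p>1$ and let $0<r_0<r_1$. Then, with $c_p>0$ depending only on $p$,*

$$\mathbb E\big[M_{r_1\mid r_0}^p\mid\theta_{r_0}\big]\ge e^{(\ell^2-1)R^2(r_1-r_0)/2}\operatorname{sech}^{\ell+1}(R\theta_{r_0}), \tag{7}$$

$$\mathbb E\,M_{r_1\mid r_0}^p\ge\frac{c_p}{1+R\sqrt{r_0}}\exp\Big(\frac{R^2}{2}\big[\ell^2(r_1-r_0)-r_1\big]\Big). \tag{8}$$

*Proof.* Here $\bar z=R\tanh(R\theta)$ and $\Sigma=R^2\operatorname{sech}^2(R\theta)$. By (3), the function $f(\theta)=\operatorname{sech}^{\ell+1}(R\theta)$ satisfies

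$$\tfrac12f''+\bar zf'+p\Sigma f=\tfrac12(\ell^2-1)R^2f .$$

So $M_{r\mid r_0}^pf(\theta_r)e^{-(\ell^2-1)R^2(r-r_0)/2}$ is a bounded martingale on $[r_0,r_1]$. Since $f\le1$, this gives (7).

The law of $\theta_{r_0}$ has density $e^{-r_0R^2/2}\cosh(R\theta)$ with respect to that of $W_{r_0}$. Hence $\mathbb Ef(\theta_{r_0})=e^{-r_0R^2/2}\,\mathbb E\operatorname{sech}^\ell(RW_{r_0})$. Restricting to $|RW_{r_0}|\le1$ gives (8). ∎

Examples can be combined by placing them far apart. The next lemma is proved in Appendix A.1.

**Lemma 2.5.** *Fix $0<r_0<r_1$, $p\ge1$, $\omega\in(0,1)$ and a compactly supported $\nu$ with flow $M$. There is $D<\infty$ with the following property. If the support of $\nu'$ is at distance at least $D$ from that of $\nu$, then the flow $\tilde M$ of $\omega\nu+(1-\omega)\nu'$ satisfies*

$$\mathbb E\big[|\tilde M_{r_1\mid r_0}v|^p\,\mathbf 1\{Z\in\operatorname{supp}\nu\}\big]\ge\frac\omega2\,\mathbb E|M_{r_1\mid r_0}v|^p\qquad\text{for all }v .$$

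*The same $D$ works for every image of $\nu$ under an isometry.*

### 2.3 A Drift Inequality

We now extend the martingale of Lemma 2.4 to arbitrary $\nu$. Fix $r_0>0$, $\varepsilon>0$ and a unit vector $v$. Suppressing the index $r$, put

$$\xi=M_{r\mid r_0}v,\qquad \mathbf e=\xi/|\xi|,\qquad a=\varepsilon+\mathbf e\cdot\Sigma\mathbf e,\qquad h=\varepsilon+\operatorname{tr}\Sigma .$$

The functions

$$\phi_0=1,\qquad \phi_1=\frac{\varepsilon+(\hat z\cdot\mathbf e)^2}{a},\qquad \phi_2=\frac{\varepsilon+|\hat z|^2}{h}$$

are probability densities with respect to $\nu_r$. They define an effective squared radius about a point $c\in\mathbb R^n$,

$$K(c)=\max_{i=0,1,2}\nu_r\big(\phi_i\,|z-c|^2\big).$$

For $k\in[0,1]$, let

$$\Phi^{(k)}=|\xi|^p\,a^k\,h^{(\ell-k)/2}\,e^{(1-k)U}. \tag{9}$$

For two atoms, $k=1$ and $\varepsilon=0$, this is a constant multiple of $M^pf(\theta)$ from Lemma 2.4.

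**Proposition 2.6.** *Let $p\ge2$ and $k\in[0,1]$. Then $\mathrm d\Phi^{(k)}=F\,\Phi^{(k)}\,\mathrm dr+\mathrm d(\text{local martingale})$, where*

$$F\le\frac{\ell^2-k}{2}\,K(x_r)+2p\varepsilon+(1-k)\frac{n}{2r}. \tag{10}$$

*If $k=1$, then $x_r$ may be replaced by any point $c$.*

*Proof.* Let $c=x_r$, or let $c$ be arbitrary if $k=1$. Write $K=K(c)$ and

$$m_i=\nu_r\big(\phi_i(z-c)\big),\qquad \lambda_0=\operatorname{tr}\Sigma,\qquad \lambda_1=\frac{|\Sigma\mathbf e|^2}{a},\qquad \lambda_2=\frac{\|\Sigma\|^2}{h}.$$

*Step 1: moment inequalities.* We claim that

$$|m_i|^2+\lambda_i\le K,\qquad i=0,1,2. \tag{11}$$

For $i=0$ the left side equals $\nu_r(|z-c|^2)$. Since $\nu_r(\hat z)=0$, we have $\Sigma\mathbf e=\nu_r\big((\hat z\cdot\mathbf e)(z-c-m_1)\big)$. Jensen's inequality gives

$$|\Sigma\mathbf e|^2\le\nu_r\big((\hat z\cdot\mathbf e)^2|z-c-m_1|^2\big)\le a\,\nu_r\big(\phi_1|z-c-m_1|^2\big)\le a\,(K-|m_1|^2).$$

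In the same way, $\Sigma=\nu_r\big(\hat z(z-c-m_2)^\top\big)$ gives $\|\Sigma\|^2\le h\,(K-|m_2|^2)$. This proves (11).

Put $a_0=\mathbf e\cdot\Sigma\mathbf e$. Then $a_0^2\le|\Sigma\mathbf e|^2\le\|\Sigma\|a_0$, and so $a_0-\varepsilon\le\lambda_1\le\|\Sigma\|$. Also $\lambda_2+h\ge2\|\Sigma\|$. Hence

$$a_0\le\lambda_1+\varepsilon,\qquad 2\lambda_1-\lambda_2-\lambda_0\le\varepsilon . \tag{12}$$

*Step 2: Itô's formula.* Let $V=|\xi|^2a=\varepsilon|\xi|^2+\xi\cdot\Sigma\xi$. Note that $\nu_r(\phi_i\hat z)=m_i-m_0$. From (5) and $\dot\xi=\Sigma\xi$ we obtain

$$\begin{aligned}
\mathrm d\log|\xi|&=a_0\,\mathrm dr,\\
\mathrm d\log V&=\big(\lambda_1+2\varepsilon a_0/a-\tfrac12|m_1-m_0|^2\big)\mathrm dr+(m_1-m_0)\cdot\mathrm d\tilde B,\\
\mathrm d\log h&=\big(-\lambda_2-\tfrac12|m_2-m_0|^2\big)\mathrm dr+(m_2-m_0)\cdot\mathrm d\tilde B .
\end{aligned}$$

Next, $U=|\theta|^2/(2r)-\Lambda$, where $\Lambda=\log\int e^{\theta\cdot z-r|z|^2/2}\,\nu(\mathrm dz)$ satisfies $\mathrm d\Lambda=\bar z\cdot\mathrm d\theta-\frac12|\bar z|^2\mathrm dr$. For $c=x_r$ this gives

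$$\mathrm dU=\Big(\frac n{2r}-\frac12|m_0|^2\Big)\mathrm dr-m_0\cdot\mathrm d\tilde B .$$

The choice of $c$ is used only here, and $U$ does not enter (9) when $k=1$.

Set $\gamma=(\ell-k)/2>0$, so that

$$\log\Phi^{(k)}=(p-2k)\log|\xi|+k\log V+\gamma\log h+(1-k)U .$$

Its martingale part is $(\zeta-m_0)\cdot\mathrm d\tilde B$, where $\zeta=km_1+\gamma m_2-\gamma m_0$. Therefore

$$F=(p-2k)a_0+k\lambda_1+2k\varepsilon\frac{a_0}{a}-\gamma\lambda_2+(1-k)\frac n{2r}+Q, \tag{13}$$

with

$$\begin{aligned}
2Q&=|\zeta-m_0|^2-k|m_1-m_0|^2-\gamma|m_2-m_0|^2-(1-k)|m_0|^2\\
&=|\zeta|^2-k|m_1|^2-\gamma|m_2|^2+\gamma|m_0|^2 .
\end{aligned}$$

*Step 3: cancellation.* Since $k+2\gamma=\ell$, the Cauchy–Schwarz inequality gives $|\zeta|^2\le\ell\,(k|m_1|^2+\gamma|m_2|^2+\gamma|m_0|^2)$. Using (11),

$$\begin{aligned}
Q&\le\frac{\ell-1}2\big(k|m_1|^2+\gamma|m_2|^2\big)+\frac{\ell+1}2\gamma|m_0|^2\\
&\le\frac{\ell^2-k}{2}K-\frac{\ell-1}2(k\lambda_1+\gamma\lambda_2)-\frac{\ell+1}2\gamma\lambda_0 .
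\end{aligned}$$

As $p\ge2k$, the first inequality in (12) gives $(p-2k)a_0+2k\varepsilon a_0/a\le(p-2k)\lambda_1+p\varepsilon$. Insert both bounds into (13). By (3), the coefficient of $\lambda_1$ becomes $p-\frac{\ell+1}2k=(\ell+1)\gamma$. Thus

$$F\le\frac{\ell^2-k}2K+\frac{(\ell+1)\gamma}{2}\,(2\lambda_1-\lambda_2-\lambda_0)+p\varepsilon+(1-k)\frac n{2r}.$$

The second inequality in (12), together with $(\ell+1)\gamma\le p$, yields (10). ∎

For bounded data, the case $k=1$ already gives the exact exponential rate.

**Theorem 2.7 (Bounded data).** *Let $p\ge2$, and let $\mu$ be supported in a ball of radius $R$ in $\mathbb R^n$. For $0<t<1$ put $\kappa=R^2t/(1-t)$. For every $x$ and every unit vector $v$,*

$$\mathbb E\big[|J_tv|^p\mid X_0=x\big]\le e^{2p}(1+\kappa)^{(\ell+1)/2}\,(1-t)^p\,e^{(\ell^2-1)\kappa/2}.$$

*For $\mu=\frac12(\delta_{-Rv}+\delta_{Rv})$ and $x=0$, the left side is at least $(1-t)^pe^{(\ell^2-1)\kappa/2}$.*

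*Proof.* Take $\nu=\mu$, $r_0=1$, $r_1=1/(1-t)$ and $\varepsilon=1/(r_1-1)$, and start from $\theta_1=x$. If $c$ is the centre of the ball, then $K(c)\le R^2$. A nonnegative local supermartingale is a supermartingale, so (10) gives

$$\varepsilon^{(\ell+1)/2}\,\mathbb E|\xi_{r_1}|^p\le\mathbb E\,\Phi^{(1)}_{r_1}\le(\varepsilon+R^2)^{(\ell+1)/2}e^{(\ell^2-1)\kappa/2+2p}.$$

Now use (6). The lower bound is (7). ∎

Grönwall's inequality gives $(1-t)^pe^{p\kappa}$. For $p=2$, Theorem 2.7 replaces the rate $2$ by the optimal rate $(7-\sqrt{17})/4\approx0.719$.

### 2.4 Arbitrary Data

Without bounded support, we control the effective radius by $U$.

**Lemma 2.8.** *For $\varepsilon=1$ and $K=K(x_r)$,*

$$\frac r2K\le U+\log(1+4K),\qquad 1\le a\le h\le1+K .$$

*Proof.* By (4), $\nu_r(e^{r|z-x_r|^2/2})=e^U$. The Gibbs variational inequality and Jensen's inequality give

$$\frac r2\,\nu_r\big(\phi_i|z-x_r|^2\big)\le U+\nu_r(\phi_i\log\phi_i)\le U+\log\nu_r(\phi_i^2).$$

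Moreover $\phi_i\le1+|\hat z|^2\le1+2|z-x_r|^2+2K$, so $\nu_r(\phi_i^2)\le1+4K$. The second claim follows from $\operatorname{tr}\Sigma\le K$. ∎

We now let the exponent $k$ in (9) increase with time. This produces a negative drift $-\dot k\,U$, which absorbs the term in $K$ in (10). The exponent must stay in $(0,1]$, and this constraint determines the horizon.

*Proof of Theorem 2.1(i).* Take $\nu=\mu$. Since $1/\rho>\ell^2$, we can choose $\delta\in(0,\frac12]$ and $L$, depending only on $p$ and $\rho$, such that

$$\ell^2<L<\frac{r_1}{r_1-r_0},\qquad\text{where}\quad r_0=1-\delta,\quad r_1=\frac1{1-\rho}-\delta .$$

Conditionally on $\theta_\delta$, the process $\theta'_r=\theta_{\delta+r}-\theta_\delta$ is the localisation process of $\nu_\delta$. Its flow from $r_0$ to $r_1$ is $M:=M_{1/(1-\rho)\mid1}$. We apply Section 2.3 to $\theta'$ with $\varepsilon=1$. From now on $\xi,a,h,K,U$ refer to this process, and $x'_r=\theta'_r/r$.

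*Step 1: a supermartingale.* Let $k(r)=L-(L-1)r_1/r$. This function increases from $k_0:=k(r_0)>0$ to $k(r_1)=1$, and $\dot k=(L-k)/r$. Put $\Psi_r=\Phi_r^{(k(r))}$. By (10) and Lemma 2.8, the drift of $\Psi$ divided by $\Psi$ is at most

$$\begin{aligned}
&\frac{\ell^2-k}2K+2p+\frac n{2r}+\frac{L-k}{r}\Big(\log a-\frac12\log h-U\Big)\\
&\qquad\le\frac{\ell^2-k}2K+2p+n+\frac{L-k}r\Big(2\log(1+4K)-\frac r2K\Big)\\
&\qquad\le-\frac{L-\ell^2}{2}K+4L\log(1+4K)+2p+n\;\le\;C_1+n .
\end{aligned}$$

We used $r\ge\frac12$. Here and below, constants depend only on $p$ and $\rho$. Since $|\xi_{r_1}|^p\le\Psi_{r_1}$, we obtain

$$\mathbb E|Mv|^p\le e^{(C_1+n)(r_1-r_0)}\,\mathbb E\Psi_{r_0}. \tag{14}$$

*Step 2: the initial value.* Lemma 2.8 implies $K\le C_2(1+U)$. With $\beta=k_0/2$ it follows that, at time $r_0$,

$$\Psi_{r_0}\le(1+K)^\ell e^{(1-k_0)U}\le C_3\,e^{(1-\beta)U}.$$

Let $g(x)=\int e^{-r_0|z-x|^2/2}\nu_\delta(\mathrm dz)$. Given $\theta_\delta$, the point $x'_{r_0}$ has density $(r_0/2\pi)^{n/2}g$, and $e^{-U_{r_0}}=g(x'_{r_0})$.

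Let $\psi(x)=\exp(\delta r_0|x-x_\delta|^2/4)\ge1$. Separating the cases $g\ge1/\psi$ and $g<1/\psi$ shows that $g^\beta\le g\psi+\psi^{-\beta}$. Hence

$$\mathbb Ee^{(1-\beta)U_{r_0}}=\Big(\frac{r_0}{2\pi}\Big)^{n/2}\mathbb E\int g^\beta\,\mathrm dx\le\mathbb E\psi(x'_{r_0})+\Big(\frac2{\beta\delta}\Big)^{n/2}.$$

The difference $x'_{r_0}-x_\delta=(W_1-W_\delta)/r_0-W_\delta/\delta$ is centred Gaussian with covariance $(\delta r_0)^{-1}\mathrm{Id}$. So $\mathbb E\psi(x'_{r_0})=2^{n/2}$, whatever $\mu$ is.

*Step 3: conclusion.* By (14), $\mathbb E|Mv|^p\le C_4^n$ for every unit vector $v$. Summing over a basis gives $\mathbb E\|M\|^p\le C_5^n$. By (6) and monotonicity, $\sup_{t\le\rho}\|J_t\|\le\|M\|$. The quadratic variation of $\mathcal S^w$ is then at most $\|w\|_{L^2}^2\|M\|^2$, and the Burkholder–Davis–Gundy (BDG) inequality completes the proof. ∎

*Proof of Theorem 2.1(ii).* Choose $\varsigma>0$ with $\rho/(1+\varsigma)>\rho_p$. With $r(t)=1/(1-t+\varsigma)$, put $r_0=r(0)$, $r_1=r(\rho)$ and $r_2=r(1)$. Then $(r_1-r_0)/r_1>\ell^{-2}$, so the right side of (8) tends to infinity with $R$.

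For each $j\ge1$, choose a two-point measure on $\mathbb R$ whose flow satisfies $\mathbb EM_{r_1\mid r_0}^p\ge2^j$. Let $D_j$ be given by Lemma 2.5 for this measure and $\omega=2^{-j}$. Translate the measures so that the $i$-th and $j$-th supports are at distance at least $\max(D_i,D_j,1)$, and let $\nu$ be their mixture with weights $2^{-j}$. By Lemma 2.5, its flow $M_r:=M_{r\mid r_0}$ satisfies

$$\mathbb EM_{r_1}^p\ge\sum_{j\ge1}2^{-j-1}2^j=\infty .$$

Its first moment is finite. Indeed, by (5), $M_r(1+(r_2-r)\Sigma_r)$ is a nonnegative local martingale on $[r_0,r_2]$. Since $\mathbb E\Sigma_{r_0}\le\mathbb E|Z-x_{r_0}|^2=1/r_0$, we get $\mathbb EM_{r_2}\le r_2/r_0$.

Place $\nu$ on the line $\mathbb Rv$ and set $\mu=\nu*\mathcal N(0,\varsigma\,\mathrm{Id})$. By (6),

$$J_t=\frac{r_0}{r(t)}\Big(\mathrm{Id}+(M_{r(t)}-1)\,vv^\top\Big).$$

Hence $|J_tv|\ge(r_0/r_2)M_{r_1}$ for $t\ge\rho$, which proves the first claim. Moreover,

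$$\Big(\frac{r_0}{r_2}\Big)^2M_{r_1}^2\int_\rho^1|w_tv|^2\,\mathrm dt\le\int_0^1\|w_tJ_t^\top\|^2\,\mathrm dt\le M_{r_2}^2\|w\|_{L^2}^2 .$$

By the upper bound and BDG, $\mathcal S^w$ is the terminal value of a uniformly integrable martingale. If $\mathcal S^w$ were in $L^p$, then Doob's inequality, BDG and the lower bound would give $M_{r_1}\in L^p$, a contradiction. ∎

## 3 On the Choice of $\alpha$

Theorem 2.1 identifies where a weight must stop if its variance is to be finite for all data. We now ask how small the variance can be made. The weight may be matrix-valued and may be chosen with full knowledge of $\mu$.

### 3.1 Optimal Variance in High Dimension

**Theorem 3.1.** *There is a universal $c>0$ such that the following hold for every $n\ge2$.*

*(i) For $w=\Delta^{-1}\mathbf 1_{[0,\Delta]}\mathrm{Id}$ with $\Delta=1-n^{-1/(4n)}$, and for every $\mu$ on $\mathbb R^n$,*

$$\mathbb E|\mathcal S^w|^2\le9\,n^2/\log n .$$

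*(ii) There is a finite mixture $\mu$ of Gaussians with identity covariance such that, for every weight $w$,*

$$\mathbb E|\mathcal S^w|^2\ge c\,n^2/\log n .$$

*Proof of (i).* Let $\nu=\mu$ and $M=M_{r_1\mid1}$ with $r_1=1/(1-\Delta)$, so that $\log r_1=\log n/(4n)$. All singular values of $M$ are at least $1$. Therefore

$$\|M\|^2\le n-1+(\det M)^2,\qquad \det M=\exp\int_1^{r_1}\operatorname{tr}\Sigma_r\,\mathrm dr .$$

We have $r\operatorname{tr}\Sigma_r\le\mathbb E[\,r|Z-x_r|^2\mid\theta_r]$, and $r|Z-x_r|^2$ is a $\chi_n^2$ variable. Apply Jensen's inequality to the probability measure $\mathrm dr/(r\log r_1)$ on $[1,r_1]$, and then to the conditional expectation. This gives

$$\mathbb E(\det M)^2\le\mathbb E\,e^{2(\log r_1)\chi_n^2}=\Big(1-\frac{\log n}{n}\Big)^{-n/2}\le n .$$

By (6) and Itô's isometry, $\mathbb E|\mathcal S^w|^2\le\Delta^{-1}\mathbb E\|M\|^2\le2n/\Delta$. Finally, $\Delta\ge2\log n/(9n)$. ∎

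With two distant modes, the sampler is exponentially unlikely to start near their interface. With exponentially many modes, there is a noise level at which being near an interface costs only a polynomial factor. The following lemma, proved in Appendix A.2, exploits this.

**Lemma 3.2.** *For $n\ge2^{14}$ there are a finitely supported $\nu$ on $\mathbb R^n$ and $r_*\in[\frac1{16},32]$ such that, for all $\delta>0$,*

$$\mathbb E\|M_{r_*+\delta\mid r_*}\|^2\ge2^{-14}n^{-2}e^{n\delta/32}.$$

*Proof of Theorem 3.1(ii).* We take $\varsigma=1$, so that $r(t)=1/(2-t)$. Write $H_t=\mathbb E[J_t^\top J_t]$. For every finitely supported $\nu$, the Jacobian is bounded, and (6) gives $H_t\succeq\frac14\mathrm{Id}$.

Suppose $H_t\succeq\eta_t\,\mathrm{Id}$ with $\eta_t>0$. Since $\sqrt n=\|\int w_t\,\mathrm dt\|\le\int\|w_t\|\,\mathrm dt$, Itô's isometry and the Cauchy–Schwarz inequality give

$$\mathbb E|\mathcal S^w|^2=\int_0^1\operatorname{tr}(w_tH_tw_t^\top)\,\mathrm dt\ge\int_0^1\eta_t\|w_t\|^2\,\mathrm dt\ge n\Big(\int_0^1\frac{\mathrm dt}{\eta_t}\Big)^{-1}. \tag{15}$$

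For $n<2^{14}$, the choice $\eta_t=\frac14$ proves the claim.

For larger $n$, apply Lemma 3.2 with $\delta=160\log n/n$. Writing $M=M_{r_*+\delta\mid r_*}$, the matrix $H=\mathbb E[M^\top M]$ has trace at least $n^2$. Let $\Gamma$ be the group of signed permutation matrices. Take one copy $O\nu$ for each $O\in\Gamma$, translate the copies far apart, and mix them with equal weights. By Lemma 2.5, the flow $\tilde M$ of this mixture from $r_*$ to $r_*+\delta$ satisfies

$$\mathbb E[\tilde M^\top\tilde M]\succeq\frac1{2|\Gamma|}\sum_{O\in\Gamma}OHO^\top=\frac{\operatorname{tr}H}{2n}\,\mathrm{Id}\succeq\frac n2\,\mathrm{Id}.$$

Dilate the mixture by $\sqrt{2r_*}$, and let $\mu$ be its convolution with $\mathcal N(0,\mathrm{Id})$. The dilation sends the time $r_*$ to $\frac12=r(0)$, and sends $r_*+\delta$ to a time at most $\frac12+8\delta$. Since $r(t)\ge\frac12+\frac t4$, monotonicity and (6) give $H_t\succeq\frac n8\mathrm{Id}$ whenever $32\delta\le t\le1$. By (15),

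$$\mathbb E|\mathcal S^w|^2\ge\frac{n}{128\,\delta+8/n}\ge c\,\frac{n^2}{\log n}.\qquad∎$$

*Remark 3.3.* Let $\mu$ be the measure of Lemma 3.2 dilated by $\sqrt{r_*}$. Then (6) gives $\mathbb E\|J_t\|^2\ge2^{-14}n^{-2}(1-t)^2e^{nt/512}$. So, for fixed $p\ge2$ and $0<t<\rho_p$, the quantity $\log\sup_\mu\mathbb E\|J_t\|^p$ is of exact order $n$ as $n\to\infty$.

### 3.2 Path-Dependent Weights

Our lower bounds cannot be extended to all path-dependent $\alpha$. The reparametrised target of Pidstrigach et al. (2025, Section 3.2.1) takes an $\alpha$ that cancels the Jacobian. With their linear schedule it is

$$\mathcal S^{\mathrm{rep}}=\int_0^1\big(\mathrm{Id}+(1-t)\nabla b_t(X_t)^\top\big)\,\mathrm dB_t .$$

For (2), the matrix $\nabla b_t$ is symmetric, and the heat equation gives $\mathrm d[b_t(X_t)]=\nabla b_t(X_t)\,\mathrm dB_t$. Applying Itô's formula to $X_t+(1-t)b_t(X_t)$ yields

$$\mathcal S^{\mathrm{rep}}=X_1-X_0-b_0(X_0).$$

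This is the known closed-form bridge score (Denker et al., 2024; Bergmeister et al., 2026). Its second moment is at most $n$ for every $\mu$. Theorem 3.1 therefore shows that restricting to deterministic $\alpha$ increases the worst-case variance by a factor of at least order $n/\log n$.

### 3.3 Summary of Choices

Our results have the following consequences for the five choices listed by Pidstrigach et al. (2025, Section 3.3).

**BEL average, BEL optimal and BEL last.** These weights are nonzero arbitrarily close to the terminal time. Since $\rho_p<1$, for every $p>1$ there are smooth data on which they have no $p$-th moment.

**BEL first.** A window covering a fraction $\Delta$ of the remaining variance gives finite variance for all data if $\Delta<\rho_2$, and fails to do so if $\Delta>\rho_2$. With $\Delta\approx\log n/(4n)$, its worst-case variance is within a universal constant of the best among deterministic weights.

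**Reparametrisation.** With the exact score, its variance is at most $n$ for all data.

## 4 Conclusion

Deterministic Malliavin weights in a diffusion model have a critical horizon. For the variance it is the fraction $(9+\sqrt{17})/32$ of the remaining noise variance, in every dimension. Optimising the weight cannot reduce the worst-case variance below order $n^2/\log n$, and a short flat window attains this order.

We have not settled the endpoint $\rho=\rho_p$, the upper bound for $1<p<2$, or the best constant in Theorem 3.1. Our upper bounds use the exact score, so extending them to learned scores would need assumptions on the error in its derivative.

## A Proofs

### A.1 Proof of Lemma 2.5

Conditionally on $Z\in\operatorname{supp}\nu$, the process $\theta$ is the localisation process of $\nu$. We compare $M=M_{r_1\mid r_0}$ and $\tilde M=\tilde M_{r_1\mid r_0}$ along this common path.

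Let $d$ be the diameter of $\operatorname{supp}\nu$. Then $|v|\le|Mv|\le e^{d^2(r_1-r_0)}|v|$. Choose $A$ so large that the event

$$\Omega=\{|W_r|/r\le A\text{ for all }r\in[r_0,r_1]\}$$

satisfies $\mathbb P(\Omega^c)\,e^{pd^2(r_1-r_0)}\le\frac14$. Then $\mathbb E[|Mv|^p\mathbf 1_\Omega]\ge\frac34\mathbb E|Mv|^p$ for all $v$.

Let $D>A$. On $\Omega$, the point $x_r$ is within $A+d$ of every point of $\operatorname{supp}\nu$, and at distance at least $D-A$ from $\operatorname{supp}\nu'$. By (4), the posterior $\tilde\nu_r$ of the mixture satisfies

$$\int_{\operatorname{supp}\nu'}(1+|z-x_r|^2)\,\tilde\nu_r(\mathrm dz)\le\omega^{-1}e^{r_1(A+d)^2/2}\sup_{y\ge D-A}(1+y^2)e^{-r_0y^2/2}.$$

The right side tends to $0$ as $D\to\infty$. The restriction of $\tilde\nu_r$ to $\operatorname{supp}\nu$ is proportional to $\nu_r$. Hence $\|\tilde\Sigma_r-\Sigma_r\|\to0$, uniformly on $\Omega$, in $r\in[r_0,r_1]$ and in $\nu'$. By Grönwall's inequality, $\|\tilde M-M\|\to0$ with the same uniformity.

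Since $|Mv|\ge|v|$, for large $D$ we have $|\tilde Mv|^p\ge\frac23|Mv|^p$ on $\Omega$ for all $v$. This proves the inequality. The choice of $D$ depends on $\nu$ only through $d$. ∎

### A.2 Proof of Lemma 3.2

Let $\{z_1,\dots,z_N\}\subset\{\pm1\}^n$ be a maximal set with $z_i\cdot z_j\le n/2$ for $i\ne j$. By Hoeffding's inequality, each $z_i$ excludes at most a fraction $e^{-n/8}$ of the cube. So $e^{n/8}\le N\le2^n$. Let $\nu$ be uniform on this set, and put

$$P_r^i=\nu_r(\{z_i\}),\qquad g_r^i=P_r^i\,(z_i-\bar z_r).$$

By (5), $\mathrm dP^i=g^i\cdot\mathrm d\tilde B$. Since $|z_i-\bar z|\le2\sqrt n\,(1-P^i)$,

$$|g^i|^2\le n\,P^i(1-P^i),\qquad \sum_i|g^i|\le2\sqrt n . \tag{16}$$

*Step 1: each atom is confirmed or rejected quickly.* We claim that, for all $r\ge0$, $\delta>0$ and $i$,

$$\mathbb E\big[P^i_{r+\delta}(1-P^i_{r+\delta})\mid\theta_r\big]\le e^{-n\delta/32}. \tag{17}$$

Consider the test that declares $Z=z_i$ when $z_i\cdot(\theta_{r+\delta}-\theta_r)>3n\delta/4$. Given $Z$ and $\theta_r$, it errs only if an $\mathcal N(0,n\delta)$ variable is at least $n\delta/4$. This has probability at most $e^{-n\delta/32}$. Given the path of $\theta$ up to time $r+\delta$, any test errs with probability at least $\min(P^i_{r+\delta},1-P^i_{r+\delta})$. This proves (17).

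*Step 2: choice of $r_*$.* Let $\Pi(r)=\mathbb E\sum_i(P_r^i)^2$, so that $\Pi'(r)=\mathbb E\sum_i|g^i_r|^2$. By (17) with $r=0$ and $\delta=32$,

$$1-\Pi(32)=\sum_i\mathbb E\big[P^i_{32}(1-P^i_{32})\big]\le(2/e)^n .$$

Put $L_i(\theta)=e^{z_i\cdot\theta-rn/2}$. The law of $\theta_r$ has density $N^{-1}\sum_jL_j$ with respect to that of $W_r$, and $P^i_r=L_i/\sum_jL_j$. Since $\mathbb EL_i(W_r)^2=e^{rn}$,

$$\Pi(r)\le\mathbb E\max_iP_r^i=\frac1N\,\mathbb E\max_iL_i(W_r)\le\frac1N\big(Ne^{rn}\big)^{1/2}.$$

Thus $\Pi(\frac1{16})\le e^{-n/32}$, and $\Pi$ increases by at least $\frac12$ on $[\frac1{16},32]$. There is therefore $r_*$ in this interval with

$$\mathbb E\sum_i|g^i_{r_*}|^2\ge\frac1{64}. \tag{18}$$

*Step 3: the flow must grow.* By (5), the drift of $g^i$ is $-\Sigma g^i$. So $M_{r\mid r_*}^\top g_r^i$ is a local martingale, and it is bounded on compact time intervals. With $M=M_{r_*+\delta\mid r_*}$, this gives

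$$g^i_{r_*}=\mathbb E\big[M^\top g^i_{r_*+\delta}\mid\theta_{r_*}\big].$$

By the Cauchy–Schwarz inequality, (16) and (17),

$$\max_i|g^i_{r_*}|^2\le n\,e^{-n\delta/32}\,\mathbb E\big[\|M\|^2\mid\theta_{r_*}\big].$$

Combining this with (16) and (18), we obtain

$$\frac1{64}\le2\sqrt n\;\mathbb E\max_i|g^i_{r_*}|\le2n\,e^{-n\delta/64}\big(\mathbb E\|M\|^2\big)^{1/2},$$

which is the claim. ∎

## B Related Work

The targets (1) and the problem of choosing $\alpha$ are due to Pidstrigach et al. (2025). Howard et al. (2026) discuss Jacobian growth qualitatively and compare schedules numerically. Bergmeister et al. (2026) observe in a two-dimensional experiment that the closed-form bridge score gives lower variance than the Malliavin one. Exploding pathwise sensitivities in unstable SDEs, and ways to damp them, are studied by Fang & Giles (2020) and Ni (2025). We are not aware of an earlier sharp integrability threshold or dimension-dependent lower bound for (1) in diffusion models.

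The closest mathematical results concern the flow $M$. Mikulincer & Shenfeld (2021) bound the derivative of the Brownian transport map almost surely for Gaussian mixtures with bounded mixing measure, and in expectation for log-concave targets. Almost sure bounds cannot improve on the Grönwall rate for two atoms, whereas Theorem 2.7 gives the smaller, exact rate for moments. Klartag & Lehec (2025) establish the differential equation and the expansion property of $M$, and estimate it for log-concave measures. Theorem 2.1 assumes neither boundedness nor convexity. The link between stochastic localisation and diffusion models is developed by Montanari (2023) and Benton et al. (2024).

At a single noise level, arXiv:2612.27482 (Proposition A.1) and arXiv:2612.37978 (Corollary 5.1) show that the posterior covariance can have operator norm of order $n$. The first uses data on the cube and a choice of noise level. The second also uses the exponential moment of the trace. Both ideas reappear in Section 3.1, where the additional task is to control the growth of the flow over an interval of noise levels. The noise level in Lemma 3.2 is an instance of the collapse transition studied by Biroli et al. (2024).

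Computing moment growth rates from a principal eigenfunction is classical (Arnold, 1984), and the eigenfunction in Lemma 2.4 is a Doob transform of the ground state of Pöschl & Teller (1933). Sarkar (2026) computes the amplification at the interface of two Gaussians for the probability flow ODE. The new step here is Proposition 2.6, which shows that the two-point example is extremal among all distributions and in all dimensions.
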